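\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\st{\,|\,}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.}}{\hspace*{\stretch{1}}$\square$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{A Direct Proof of the Theorem on\\ Minimal Sublinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subseteq\R^n$ be a closed convex neighborhood of the origin. Basu, Cornu\'ejols and Zambelli proved that every sublinear function $\sigma$ with $K=\{x\st\sigma(x)\leq 1\}$ is bounded below by the support function of the set of vectors $y$ with $\max_{x\in K}\ip{x}{y}=1$. We derive this from a single application of sublinearity, without separation, extreme points, compactness or limits.
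\end{abstract}

\section{Introduction}

This note proves a theorem of Basu, Cornu\'ejols and Zambelli~\cite{BCZ} directly from the definitions. Following their notation, we associate with $K\subseteq\R^n$ the sets
\begin{eqnarray*}
K^* &=& \{y\in\R^n\st \ip{x}{y}\leq 1 \mbox{ for all } x\in K\},\\
\hat K &=& \{y\in K^*\st \ip{\bar x}{y}=1 \mbox{ for some } \bar x\in K\}.
\end{eqnarray*}
Thus the {\em polar} $K^*$ lists the inequalities with right-hand side $1$ that are valid on $K$, and $\hat K$ lists those that are tight somewhere on $K$. We write $\sigma_T(x)=\sup_{y\in T}\ip{x}{y}$ for the {\em support function} of $T\subseteq\R^n$, with $\sup\emptyset=-\infty$, and we put $\rho_K=\sigma_{\hat K}$.

A function $\sigma:\R^n\to\R$ is {\em sublinear} if
$$\sigma(tu)=t\sigma(u)\quad\mbox{and}\quad\sigma(u+v)\leq\sigma(u)+\sigma(v)\qquad\mbox{for all } u,v\in\R^n,\ t>0.$$
Given the first condition, the second is equivalent to convexity. We say that a sublinear function $\sigma$ {\em represents} $K$ if $K=\{x\st\sigma(x)\leq 1\}$.

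\begin{theorem}[\cite{BCZ}]\label{thm:main}
Let $K\subseteq\R^n$ be a closed convex neighborhood of the origin. Every sublinear function $\sigma:\R^n\to\R$ that represents $K$ satisfies $\rho_K(x)\leq\sigma(x)$ for all $x\in\R^n$.
\end{theorem}

When $K\neq\R^n$, the function $\rho_K$ itself represents $K$ (Lemma~\ref{lem:rep}), so it is the smallest representation. For instance, the half-line $K=(-\infty,1]$ is represented by $\max\{x,cx\}$ for each $c\in[0,1]$. The choice $c=0$ gives the Minkowski gauge of $K$. The choice $c=1$ gives $\rho_K$, since $\hat K=\{1\}$.

The theorem also has a formulation in terms of sets.

\begin{theorem}[\cite{BCZ}]\label{thm:set}
Let $K\subseteq\R^n$ be a closed convex neighborhood of the origin. Every compact convex set $C$ with $C^*=K$ contains $\hat K$.
\end{theorem}

The proof in~\cite{BCZ} treats the recession cone of $K$ separately. It passes from $\hat K$ to the extreme points of $K^*$, then to the exposed points by Straszewicz's theorem, and ends with a limit of minimizers over the compact set $K^*$. Zaffaroni~\cite{Zaf} later obtained a least representation in normed spaces, using polar sets and the outer kernel of $K$. Conforti, Cornu\'ejols, Daniilidis, Lemar\'echal and Malick~\cite{CCDLM} describe the smallest representation as the support function of the smallest closed convex set with polar $K$; see also the survey~\cite{BCD}.\footnote{This account of \cite{CCDLM,Zaf} rests on their abstracts, on~\cite{BCD} and on recollection, not on a line-by-line comparison with their proofs.}

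The shortest other argument we know takes this dual point of view, and we claim no credit for it. One writes $\sigma=\sigma_C$ with $C$ compact and convex, by H\"ormander's theorem. The bipolar theorem and compactness then give $K^*=\conv(C\cup\{0\})$, and one checks that a point $\lambda c$ with $c\in C$ and $0\leq\lambda<1$ cannot lie in $\hat K$. Both of the theorems invoked there rest on separation~\cite{HL}.

Our proof needs neither of them, nor any other auxiliary result. It consists of evaluating one valid inequality at one explicit point of $K$. The idea of combining $x$ with a multiple of a contact point $\bar x$ comes from the last step of~\cite{BCZ}, which works with $t\bar x-x$. The simplification comes from using $t\bar x+x$ instead.

Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:IP} recalls how Theorem~\ref{thm:main} is used in integer programming.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

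For completeness we first check that $\rho_K$ represents $K$. This is a standard argument, and {\em the proof of Theorem~\ref{thm:main} does not use it}. Recall the basic property of projections (see~\cite{HL}, Section~A.3.1): if $D\subseteq\R^n$ is nonempty, closed and convex, $p\notin D$, $q$ is the point of $D$ nearest to $p$, and $a=p-q$, then
\begin{equation}\label{eq:proj}
\ip{z}{a}\leq\ip{q}{a}<\ip{p}{a}\qquad\mbox{for all } z\in D.
\end{equation}

\begin{lemma}\label{lem:rep}
If $K\neq\R^n$ is a closed convex neighborhood of the origin, then $\rho_K$ is a real-valued sublinear function that represents $K$.
\end{lemma}
\begin{proof}
We have $\rho_K\leq 1$ on $K$ because $\hat K\subseteq K^*$. Given $p\notin K$, take $q$ and $a$ as in~\eqref{eq:proj} with $D=K$. A small positive multiple of $a$ lies in $K$, so $\ip{q}{a}>0$. Then $y=a/\ip{q}{a}$ belongs to $\hat K$, and $\rho_K(p)\geq\ip{p}{y}>1$. In particular $\hat K$ is nonempty. It is bounded because $K$ contains a ball around the origin. Hence $\rho_K$ is real-valued, and it is sublinear as a supremum of linear functions.
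\end{proof}

If $K=\R^n$, then $\hat K=\emptyset$ and $\rho_K\equiv-\infty$, so $K=\{x\st\rho_K(x)\leq1\}$ still holds.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in\R^n$ and $y\in\hat K$. We must show that $\ip{x}{y}\leq\sigma(x)$. Choose $\bar x\in K$ with $\ip{\bar x}{y}=1$, and any $t>|\sigma(x)|$. Since $\sigma$ is sublinear and $\sigma(\bar x)\leq 1$,
$$\sigma\left(\frac{x+t\bar x}{\sigma(x)+t}\right)\leq\frac{\sigma(x)+t\sigma(\bar x)}{\sigma(x)+t}\leq 1.$$
So the point in parentheses lies in $K$, and its inner product with $y\in K^*$ is at most $1$. That is, $\ip{x}{y}+t\leq\sigma(x)+t$.
\end{proof}

The sign of $x$ explains the difference with~\cite{BCZ}. The inequality used there, $\sigma(x)\geq t-\sigma(t\bar x-x)$, calls for an {\em upper} bound on $\sigma(t\bar x-x)$. Such a bound involves every element of $K^*$, and the exposed points and the limit $t\to\infty$ serve to single out one of them. The inequality $\sigma(x)\geq\sigma(t\bar x+x)-t$ calls for a {\em lower} bound on $\sigma(t\bar x+x)$, and $y$ alone supplies it.

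The proof of Theorem~\ref{thm:main} applies unchanged in any real vector space, with $y$ a linear functional. It also shows that the contact point is dispensable. Indeed, it gives $\ip{x}{y}+t\ip{\bar x}{y}\leq\sigma(x)+t$ for all $\bar x\in K$ and $y\in K^*$. Taking the supremum over $\bar x$, we get $\ip{x}{y}\leq\sigma(x)$ whenever $\sigma_K(y)=1$, whether or not this supremum is attained.

\medskip

\begin{proof}[Proof of Theorem~\ref{thm:set}]
If $C=\emptyset$, then $K=\R^n$ and $\hat K=\emptyset$. Otherwise $\sigma_C$ is a real-valued sublinear function representing $C^*=K$, so $\rho_K\leq\sigma_C$ by Theorem~\ref{thm:main}. For $p\notin C$, applying~\eqref{eq:proj} with $D=C$ gives a vector $a$ with $\ip{a}{p}>\sigma_C(a)\geq\rho_K(a)$. Hence $p\notin\hat K$.
\end{proof}

\section{An application to integer programming}\label{sec:IP}

Theorem~\ref{thm:main} was motivated by cutting planes. We recall one of its consequences, following the argument of Basu, Conforti, Cornu\'ejols and Zambelli~\cite{BCCZ}. With the proof above, this consequence too requires no polarity or separation theorem.

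Fix $S\subseteq\mathbb Z^n$ and $f\in\R^n\setminus\mathbb Z^n$. A function $\psi:\R^n\to\R$ is {\em valid} if $\sum_{j=1}^m\psi(r^j)s_j\geq1$ for all $m$, all $r^1,\ldots,r^m\in\R^n$ and all $s_1,\ldots,s_m\geq0$ such that $f+\sum_{j=1}^m r^js_j\in S$. Such a function turns the columns $r^j$ of a simplex tableau into an inequality violated by the fractional solution $s=0$. A convex set is {\em $S$-free} if its interior contains no point of $S$.

\begin{cor}
Let $B=\{x\st\ip{a_i}{x-f}\leq1,\ i=1,\ldots,k\}$, with $k\geq1$, be an inclusionwise maximal $S$-free convex set, and suppose each of the $k$ inequalities is tight at some point of $B$. Then $\psi_B(r)=\max_i\ip{a_i}{r}$ is valid, and it is the only valid sublinear function $\psi$ with $\psi\leq\psi_B$.
\end{cor}
\begin{proof}
If $x=f+\sum_j r^js_j\in S$ with $s\geq0$, then $x$ is not interior to $B$. Therefore $1\leq\psi_B(x-f)\leq\sum_j\psi_B(r^j)s_j$, and $\psi_B$ is valid.

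Let $\psi\leq\psi_B$ be valid and sublinear. The convex set $B'=\{x\st\psi(x-f)\leq1\}$ contains $B$. If $x$ is interior to $B'$, then $f+\lambda(x-f)\in B'$ for some $\lambda>1$. Thus $\psi(x-f)<1$, and validity gives $x\notin S$. So $B'$ is $S$-free, and $B'=B$ by maximality. This means that $\psi$ represents $K=B-f$. Each $a_i$ lies in $\hat K$, so Theorem~\ref{thm:main} yields $\psi\geq\rho_K\geq\psi_B$.
\end{proof}

Suppose further that $S$ is the set of integer points of a rational polyhedron, that $\dim(S)=n$, and that $f\in\conv(S)$. Then every valid function is bounded below by a valid sublinear function (\cite{BCCZ}, Lemma~7), so $\psi_B$ is minimal among all valid functions. Under these assumptions, Theorem~6 of~\cite{BCCZ} also gives the converse, that every minimal valid function has this form.

\end{document}
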